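# An Additive Algorithm for Solving Sparse Zero-One Linear Programs in $2^{n/2+o(n)}$ Operations

Claude

*Autonomous unpublished manuscript*

*A deterministic algorithm is given for linear programs in $n$ zero-one variables with arbitrary real coefficients, under the restriction that the inequality constraints, apart from $o(n)$ of them, contain $o(n\sqrt{\log n})$ nonzero coefficients in all. The objective function and the equality constraints are unrestricted. The algorithm finds an optimal solution, or establishes infeasibility, with $2^{n/2+o(n)}$ operations and storage $2^{n/4+o(n)}$, up to factors polynomial in the number of constraints. The data are only added, subtracted and compared. For programs with $O(n)$ nonzero coefficients and integer data of polynomial length, a second, randomized algorithm takes time $O(2^{0.95n})$ with polynomial storage. Both results use a recent theorem on partition functions, quoted from Gaspers.*

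THE CONVERGENCE theorem of BALAS [1] states that his additive algorithm solves every zero-one linear program in finitely many iterations. Its proof shows that no solution is visited twice, which gives the bound $2^n$. Enumeration methods of this kind can take exponential time on very simple programs [2].

One line of later work divides the variables into two halves and matches the two lists of partial solutions. For the knapsack problem, HOROWITZ AND SAHNI [3] thus obtained time $2^{n/2}$, and SCHROEPPEL AND SHAMIR [4] reduced the storage to $2^{n/4}$ (polynomial factors are omitted in this survey). UENO [5] extended both bounds to systems of equations. For one equation with integer data, randomized algorithms have recently gone below $2^{n/2}$, as far as $2^{0.49n}$ [6, 7].

With many inequalities the matching becomes expensive. IMPAGLIAZZO, PATURI AND SCHNEIDER [8] improved on $2^n$ for programs with $\kappa n$ nonzero coefficients. Together with LOVETT [9], they obtained $2^{(1-1/\mathrm{poly}(\kappa))n}$ for $\kappa n$ constraints. Their reduction, combined with CHAN's algorithm for offline range searching [10], gives $2^{(1-1/O(\log\kappa))n}$. WILLIAMS [11] treated still larger numbers of constraints. All these bounds approach $2^n$ as $\kappa$ grows.

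Another line began in October 2026 with the subexponential algorithms for 3-SAT of OpenAI and Anthropic, which GASPERS [12] extended to commutative rings. These methods handle short constraints in time $2^{o(n)}$, and reference 13 treats the minimization of a linear objective under such constraints. Long constraints with large coefficients remain an obstacle: $s$ of them, with integer coefficients up to $W$, cost a factor $(nW)^{O(s)}$ in [12, Corollary 49]. A program with $O(n)$ nonzero coefficients may contain such constraints, since the knapsack problem is itself such a program.

As far as we know, no bound $2^{(1-\epsilon)n}$ with $\epsilon>0$ independent of $\kappa$ has been given for programs with $\kappa n$ nonzero coefficients of arbitrary size. We obtain the exponent $1/2$ for every $\kappa$, and even for $\kappa=o(\sqrt{\log n})$, with the storage exponent $1/4$ (Theorem 2). As in Balas's method, the data undergo only additive operations.

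## BASIC IDEAS AND OUTLINE OF THE METHOD

The problem, called P, is to minimize $cx$ subject to

$$a_ix\le b_i\quad(i\in M),\qquad a_ix=b_i\quad(i\in E),\qquad x_j\in\{0,1\}\quad(j\in N),\tag{1}$$

where $|N|=n$ and $|M|+|E|=m$.

We divide the inequalities into a few *long* rows and many *short* ones. Let $F(x)$ be 1 if $x$ satisfies all short rows, and 0 otherwise. Every division of the variables into halves may cut a constant fraction of the short rows, and this is what slows the earlier algorithms. We therefore use many divisions, and write

$$F(x)=\sum_{t=1}^{T}\ \prod_{q=1}^{4} f_{tq}(x|S_{tq}).\tag{2}$$

Here $x|S$ is the restriction of $x$ to $S$. For each $t$, the sets $S_{t1},\dots,S_{t4}$ partition $N$ into nearly equal parts. The functions $f_{tq}$ take integer values of either sign, and $T$ is subexponential.

Within one term of (2), the short rows no longer connect the four parts. The term can then be summed over the solutions of the other constraints by matching two lists of about $2^{n/2}$ elements. These lists are never stored; their pieces are regenerated from four lists of about $2^{n/4}$ elements. Since terms cancel, we cannot optimize them one at a time. Instead we count the feasible solutions under a trial ceiling, and show that $O(n)$ trial ceilings suffice even for a real objective.

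The ingredients have the following origins. Theorem A below is quoted from [12]. Lemmas 1 and 2 apply standard transformations of arithmetic circuits [14, 15]. The procedure DIVIDE is BENTLEY's multidimensional divide-and-conquer [16], an approach used for zero-one programs in [8, 9]. Searching among sums by weighted medians goes back to [17]. Our contribution is the use of (2) to remove the short rows from the matching, the low-storage matching for many inequalities (Lemma 4), and the resulting bounds.

## DEFINITIONS AND NOTATION

An *operation* is an addition, subtraction or comparison of real numbers, or an elementary step on auxiliary integers of length polynomial in $n$ and $\log m$. The auxiliary integers are indices and counters, and only they are ever multiplied. Logarithms are binary. We assume that $n$ exceeds a suitable constant, smaller problems being solved by enumeration.

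The *length* of a row is its number of nonzero coefficients. Rows of length 0 are checked and discarded. Let $0<\theta\le1/2$. We call P **$\theta$-sparse** if, after the $\lfloor\theta n\rfloor$ longest inequalities are set aside (all of them, if there are fewer), the total length $L$ of the other inequalities satisfies

$$n+L\le\theta n\sqrt{\log n}.\tag{3}$$

The inequalities set aside, and those of length above $\sqrt n$, are the *long* rows. There are at most $\theta n+L/\sqrt n\le2\theta n$ of them. The other inequalities are *short*.

The letter $\Lambda$ stands for any factor bounded by

$$(m+2)^{O(1)}\,2^{O(\theta\log(1/\theta)\,n)},$$

with absolute constants that may change between occurrences. By (3), $\theta\ge1/\sqrt{\log n}$, so $\Lambda$ absorbs $2^{O(\sqrt n)}$ and all polynomials in $n$. Put $Q=2^{\lceil(1/4+\theta)n\rceil}$. A partition of $N$ into four sets, possibly empty, is *balanced* if each has at most $(1/4+\theta)n$ elements.

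A *lexicographic row* is an inequality $\sum_j\alpha_jx_j\le\beta$ in which $\alpha_j$ and $\beta$ are real vectors of a common dimension $O(m+n)$, ordered lexicographically. Any system of $O(m+n)$ equations amounts to two such rows. A strict inequality becomes such a row when we append a last component 0 to every $\alpha_j$ and $-1$ to $\beta$.

Consider a nonempty sequence of ordered keys with positive weights (unit weights, unless others are named). A *pivot* is a key $\mu$ of the sequence such that the keys $\le\mu$ carry at least a quarter of the total weight, and so do the keys $\ge\mu$.

A pivot of $z$ keys can be found in one pass, storing $O(Q+z/Q)$ keys. Cut the sequence into pieces of $Q$ keys, the last possibly shorter. Record a weighted median of each piece, giving it the weight of the piece, and let $\mu$ be a weighted median of the records. The pieces with median $\le\mu$ carry at least half the total weight, and in each of them at least half the weight lies on keys $\le\mu$. The other side is symmetric. For $z\le\Lambda Q^2$, this takes $\Lambda z$ operations and storage $\Lambda Q$.

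We use the following result. It appears in a recent preprint, which also reports a Lean formalization.

**THEOREM A** (Gaspers [12, Theorem 27 and Section 2.1]). *Let $\mathcal R$ be a commutative ring. Let functions $h_e:\{0,1\}^{S_e}\to\mathcal R$ be given by tables, where the sets $S_e$ cover $N$, $|S_e|\le B$, and $\sum_e|S_e|=\ell$. Then*

$$\sum_{x\in\{0,1\}^N}\ \prod_e h_e(x|S_e)$$

*can be computed deterministically, in polynomial space, with $2^{O(\ell/\sqrt{\log(2+\ell/B)})}$ steps, plus a number linear in the input size. A ring operation counts as one step. The algorithm and its constants do not depend on $\mathcal R$. It accesses the ring only through additions and multiplications, starting from $0$, $\pm1$ and the table entries.*

## STATEMENT OF THE ALGORITHM

We first describe two subroutines.

**Matching.** Let $U$ and $V$ be sets of assignments to two disjoint sets of variables. Let $a_ix\le b_i$ $(i=1,\dots,d)$ be lexicographic rows in these variables. The $i$th *key* of $u\in U$ is $a_iu$, and that of $v\in V$ is $b_i-a_iv$. Thus $(u,v)$ satisfies row $i$ exactly when the key of $u$ is at most that of $v$. The procedure DIVIDE$(U,V,i)$, started with $i=d$, is as follows.

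(a) If $U$ or $V$ is empty, return. Otherwise, if $i=0$, report the *rectangle* $U\times V$ and return.

(b) Find a pivot $\mu$ of the $|U|+|V|$ keys for row $i$. With subscripts denoting the comparison of a key with $\mu$, call

$$\text{DIVIDE}(U_<,V_<,i),\qquad\text{DIVIDE}(U_>,V_>,i),\qquad\text{DIVIDE}(U_\le,V_\ge,i-1).$$

The *size* of a call is $|U|+|V|$. In the algorithm, the procedure is implemented as in Lemma 4.

**Counting.** Let $C(z)$ be the number of feasible $x$ with $cx\le z$. Take as rows the long rows, the two lexicographic rows expressing the equations, and $cx\le z$. For each term $t$ of (2), run DIVIDE with $U=\{0,1\}^{S_{t1}\cup S_{t2}}$ and $V=\{0,1\}^{S_{t3}\cup S_{t4}}$. Obtain $C(z)$ by evaluating, modulo $2^{n+1}$,

$$\sum_{t}\ \sum_{U'\times V'\text{ reported for }t}\Big(\sum_{u\in U'}(f_{t1}f_{t2})(u)\Big)\Big(\sum_{v\in V'}(f_{t3}f_{t4})(v)\Big).\tag{4}$$

Given $\theta$ and a $\theta$-sparse program, the algorithm proceeds as follows.

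*Step 1.* Tabulate each short row on its own variables, and construct (2) by Theorem 1.

*Step 2.* Set $z^-=-\infty$ and $z^+=\sum_j\max(c_j,0)$. If $C(z^+)=0$, stop: P is infeasible.

*Step 3.* Let $W=\{x\in\{0,1\}^N: z^-<cx<z^+\}$. Using any balanced partition, run DIVIDE on the at most two rows that define $W$.

3a. If no rectangle is reported, go to step 5.

3b. Otherwise, for each rectangle $U'\times V'$, find a pivot $\mu'$ of the values $cu$ $(u\in U')$ and a pivot $\mu''$ of the values $cv$ $(v\in V')$. Give $\mu'+\mu''$ the weight $|U'||V'|$, and let $\mu$ be a pivot of these weighted numbers.

*Step 4.* If $C(\mu)>0$, set $z^+=\mu$; otherwise set $z^-=\mu$. Return to step 3.

*Step 5.* Report $z^+$ as the optimal value and $C(z^+)$ as the number of optimal solutions. For each $j\in N$ in turn, adjoin the equation $x_j=0$, and replace it by $x_j=1$ if $C(z^+)$ has become 0. Report the resulting $x$.

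REMARK. Every real number formed is a signed sum of $O(n)$ data or constants $\pm1$. For integer data, our bounds therefore hold for bit operations too, up to a polynomial in the input length.

## PROOFS OF CORRECTNESS AND OF THE BOUNDS

**THEOREM 1.** *For a $\theta$-sparse program, a representation (2) with $T\le\Lambda$ and balanced partitions can be constructed in $\Lambda$ operations. Each value of each $f_{tq}$ can then be computed modulo $2^{n+1}$ in $\Lambda$ operations.*

The proof rests on two lemmas about circuits of the following kind. In a *separated circuit*, each gate $g$ has a *scope* $S_g\subseteq N$ and computes a function $\{0,1\}^{S_g}\to\mathbb Z$. There are three types of gate.

- An input gate is a constant $\pm1$ with empty scope, the zero function with any scope, or the indicator of one assignment to a scope of at most $\lceil\sqrt n\rceil$ variables.
- A sum gate has two children, both with its own scope.
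- A product gate has two children whose scopes are disjoint and have its scope as their union.

Gates that do not lead to the output are always deleted.

**LEMMA 1.** *A separated circuit for $F$, with output scope $N$ and $2^{O(\theta n)}$ gates, can be constructed in $\Lambda$ operations.*

*Proof.* Partition $N$ into $r\le\lceil\sqrt n\rceil$ nonempty blocks $B_1,\dots,B_r$ of size at most $\lceil\sqrt n\rceil$. Introduce an indeterminate $Y_{p,\alpha}$ for each $p$ and each $\alpha\in\{0,1\}^{B_p}$, and put

$$\Phi=\sum_xF(x)\prod_{p=1}^rY_{p,\,x|B_p}.$$

This is a sum as in Theorem A over the ring $\mathbb Z[Y]$, with one function for each short row and one for each block. Here $B=\lceil\sqrt n\rceil$ and $n\le\ell\le n+L$, so $\log(2+\ell/B)=\Omega(\log n)$. By (3), the algorithm takes $2^{O(\theta n)}$ steps, the reading of the tables included. We run it symbolically, recording each ring operation as a gate. This gives an arithmetic circuit for $\Phi$ with inputs $0,\pm1$ and $Y_{p,\alpha}$.

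For $\varphi\in\mathbb Z[Y]$ and $I\subseteq\{1,\dots,r\}$, define a function $\varphi_I$ with scope $\bigcup_{p\in I}B_p$: its value at $x$ is the coefficient of $\prod_{p\in I}Y_{p,x|B_p}$ in $\varphi$. The factorizations of this monomial into two monomials correspond to the subsets of $I$. Hence

$$(\varphi+\psi)_I=\varphi_I+\psi_I,\qquad(\varphi\psi)_I=\sum_{J\subseteq I}\varphi_J\,\psi_{I\setminus J}.$$

If $\varphi$ is an input of the arithmetic circuit, every $\varphi_I$ is an admissible input gate. Replacing each gate $\varphi$ by gates for all the $\varphi_I$ therefore gives a separated circuit, larger by a factor $O(3^r)=2^{O(\sqrt n)}$. Finally, $\Phi_{\{1,\dots,r\}}=F$. ∎

**LEMMA 2.** *Let $f$ have scope $S$, with $2|S|/3\ge\lceil\sqrt n\rceil$, and a separated circuit with $\sigma$ gates. Then $f$ is a sum of at most $\sigma$ products $f'f''$. In each product, the two scopes partition $S$ and have at most $2|S|/3$ elements each, and both factors have separated circuits with at most $2\sigma$ gates. The construction takes time polynomial in $\sigma$ and $n$.*

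*Proof.* Call a gate *large* if its scope has more than $2|S|/3$ elements. A large input gate is zero. A large sum gate has two large children, and a product gate has at most one.

Call a large product gate *critical* if neither child is large. Write a critical gate as $u=u'u''$ with $|S_{u'}|\ge|S_{u''}|$. Then $|S|/3<|S_{u'}|\le2|S|/3$.

Say that $u$ is *below* $g$ if $u=g$ or a path leads from $u$ to $g$. For each critical $u$ below a large gate $g$, define a function $g^u$ with scope $S_g\setminus S_{u'}$:

- If $g=u$, then $g^u=u''$.
- If $g$ is a sum gate, then $g^u$ is the sum of $h^u$ over those children $h$ that have $u$ below them.
- If $g=hh'$ with $h$ large, then $u$ is below $h$, and $g^u=h^uh'$.

Induction over the large gates gives

$$g=\sum_{u\text{ critical, below }g}u'\,g^u,$$

the sum being empty for a large input gate. Apply this to the output gate. For fixed $u$, the definition adds at most one gate for each old gate. The two scopes are $S_{u'}$ and $S\setminus S_{u'}$, and both have the required size. ∎

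*Proof of Theorem 1.* We maintain $F$ as a sum of ordered products, in each of which the scopes of the factors partition $N$. We start with the single factor given by Lemma 1, whose circuit has $\sigma=2^{O(\theta n)}$ gates.

In each product, represent the factors by consecutive intervals of $[0,n]$, with lengths equal to the sizes of their scopes. A factor *straddles* if one of the points $n/4$, $n/2$, $3n/4$ lies in the interior of its interval.

In one round, apply Lemma 2 to every straddling factor of length greater than $\theta n$, put the two new factors in its place, and multiply out. The lemma applies because $\theta n\ge n/\sqrt{\log n}$. A factor that does not straddle is never changed or moved. Hence after $j$ rounds each straddling factor has length at most $\max\{\theta n,(2/3)^jn\}$.

Stop after $R=\lceil\log_{3/2}(1/\theta)\rceil$ rounds. Every circuit has at most $2^R\sigma$ gates, and each round splits at most three factors of a product. The number of products is therefore at most

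$$(2^R\sigma)^{3R}=2^{O(\theta\log(1/\theta)\,n)}.$$

In product $t$, let $f_{tq}$ be the product of the factors whose intervals begin in $[(q-1)n/4,\ qn/4)$. Only the last of these can extend beyond $qn/4$, and it does so by at most $\theta n$. Thus the partition is balanced. Values are found by evaluating the circuits modulo $2^{n+1}$. ∎

We turn to the matching.

**LEMMA 3.** *For $d=O(\theta n)$ rows and any choice of pivots, the rectangles reported by DIVIDE$(U,V,d)$ partition the set of pairs satisfying all the rows. The sizes of all calls add up to at most $\Lambda(|U|+|V|)$. If $U$ and $V$ are stored, the procedure takes $\Lambda(|U|+|V|+1)$ operations.*

*Proof.* The three sets of pairs in (b) are disjoint. A pair satisfying row $i$ has both keys below $\mu$, or both above $\mu$, or belongs to $U_\le\times V_\ge$. Every pair in $U_\le\times V_\ge$ satisfies row $i$. The first assertion follows by induction.

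The first two calls in (b) have at most $3/4$ of the size of their parent. The third is no larger than its parent and has one row fewer. A given element of $U$ or $V$ passes to at most one of the first two calls, and possibly to the third.

A call containing this element is thus determined by a word in two letters, "shrink" and "drop." The initial size is at most $2^{n+1}$, so the word has at most $H=3(n+1)$ letters "shrink." It has at most $d$ letters "drop." The number of such words is at most

$$(H+1)(d+1)\binom{H+d}{d}=2^{O(\theta\log(1/\theta)\,n)}.$$

Summing over the elements bounds the total size. On stored lists, a call of size $z\ge1$ costs $\Lambda z$ operations apart from its subcalls. ∎

**LEMMA 4.** *Let $S_1,\dots,S_4$ be a balanced partition, let $U=\{0,1\}^{S_1\cup S_2}$ and $V=\{0,1\}^{S_3\cup S_4}$, and let $d=O(\theta n)$. Then DIVIDE$(U,V,d)$ can be carried out with $\Lambda Q^2$ operations and storage $\Lambda Q$. This includes listing, for each reported rectangle in turn, the elements of its two sides.*

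*Proof.* Store the four lists $X_q=\{0,1\}^{S_q}$, each of size at most $Q$.

In any call, the first argument $U'$ consists of all elements of $U$ whose keys obey the bounds imposed by earlier pivots. We keep only the strongest lower and upper bound for each key. Thus $U'$ is the set of pairs in $X_1\times X_2$ satisfying at most $2d$ lexicographic rows.

Apply Lemma 3 to these rows and the stored lists $X_1,X_2$, and run through the pairs in each of the resulting rectangles. This lists $U'$, without repetition, in $\Lambda(Q+|U'|)$ operations and storage $\Lambda Q$. The second argument $V'$ is listed from $X_3,X_4$ in the same way.

Now execute the main recursion depth first, representing each call by its bounds. On entering a call, list $U'$ and $V'$ to find their sizes, and put $z=|U'|+|V'|\le2Q^2$.

- If $z>Q$, list them again, either to report the rectangle or to find a pivot in one pass. The call costs $\Lambda(Q+z)\le\Lambda z$ operations.
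- If $z\le Q$, store $U'$ and $V'$, and finish this call and all its descendants on stored lists. Charge the initial cost $\Lambda Q$ to the parent, which has size above $Q$ and only three children. If there is no parent, this cost occurs once.

The total cost is at most $\Lambda Q$ plus $\Lambda$ times the sum of the sizes of all calls. By Lemma 3, this is at most $\Lambda Q^2$. The recursion has depth $O(n)$, and each level needs storage at most $\Lambda Q$. ∎

We can now prove the main result.

**THEOREM 2.** *Let P be $\theta$-sparse, with arbitrary real data. The algorithm either establishes that P is infeasible, or yields an optimal solution and the number of optimal solutions. Up to factors polynomial in $m$, it uses*

$$2^{(1/2+O(\theta\log(1/\theta)))\,n}\ \text{ operations}\qquad\text{and}\qquad 2^{(1/4+O(\theta\log(1/\theta)))\,n}\ \text{ storage.}$$

*In particular, the bounds are $2^{n/2+o(n)}$ and $2^{n/4+o(n)}$ when the inequalities, apart from $o(n)$ of them, have total length $o(n\sqrt{\log n})$.*

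*Proof.* (a) *Counting.* The counting routine uses at most $2\theta n+3$ rows. By Lemma 3 and (2), expression (4) is the sum of $F(x)$ over the solutions of these rows, which is $C(z)$. Since $0\le C(z)\le2^n$, its residue modulo $2^{n+1}$ determines it. By Theorem 1 and Lemma 4, one count takes $\Lambda Q^2$ operations and storage $\Lambda Q$.

(b) *Correctness.* The initial $z^+$ is the largest value of $cx$ on $\{0,1\}^N$, so step 2 decides feasibility. If the optimal value $z^*$ exists, step 4 preserves the relation $z^-<z^*\le z^+$. When $W$ is empty, no value $cx$ lies strictly between $z^-$ and $z^+$, so $z^*=z^+$. Step 5 preserves $C(z^+)>0$, and hence ends with an optimal solution.

(c) *Number of iterations.* In step 3b, at least $1/16$ of the points of each rectangle satisfy $cx\le\mu'+\mu''$. The rectangles with $\mu'+\mu''\le\mu$ contain at least a quarter of $W$. Hence at least $|W|/64$ points of $W$ satisfy $cx\le\mu$. By symmetry, at least $|W|/64$ satisfy $cx\ge\mu$.

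Moreover, $\mu$ is the value of a point of $W$, so $z^-<\mu<z^+$. Either outcome of step 4 therefore reduces $|W|$ by a factor of at least $64/63$, and there are $O(n)$ iterations.

(d) *Cost.* By Lemma 4 and the one-pass method for pivots, step 3 takes $\Lambda Q^2$ operations and storage $\Lambda Q$. There are $O(n)$ executions of step 3 and $O(n)$ counts in all. This proves the bounds.

For the last assertion, take the least multiple $\theta$ of $1/n$ for which P is $\theta$-sparse. It can be read off from the row lengths, and it tends to 0. ∎

## REMARKS ON THE SCOPE AND EFFICIENCY OF THE ALGORITHM

**Further kinds of rows.** Several common constraints need not be counted in (3). Call an inequality *$k$-narrow* if every zero-one vector violating it has at most $k$ coordinates whose values alone force the violation. Rows of length at most $k$ are $k$-narrow. Packing rows $\sum_{j\in S}x_j\le1$ of any length are 2-narrow. A *covering row* is a clause: it requires at least one of certain variables or complemented variables to equal 1.

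**COROLLARY.** *For every $\epsilon>0$ there is a $\delta>0$ with the following property. Fix $k$, and add to a $\delta$-sparse program any number of $k$-narrow rows and at most $kn$ covering rows of any length, marked as such. The resulting program can be solved deterministically with $O(2^{(1/2+\epsilon)n})$ operations and storage $O(2^{(1/4+\epsilon)n})$, up to factors polynomial in $m$.*

*Proof.* An assignment $\alpha$ to a set $K$ of variables forces a violation of $ax\le b$ exactly when

$$\sum_{j\in K}a_j\alpha_j+\sum_{j\notin K}\min(a_j,0)>b.$$

Testing all assignments with $|K|\le k$ converts the narrow rows into equivalent clauses of length at most $k$.

To the covering rows we apply SCHULER's branching [18], with a constant $h\ge\max(k,2)$. While some clause has more than $h$ literals, take its first $h$ literals. In one branch, replace the clause by their disjunction. In the other, make them all false, record this by unit clauses, and simplify the other clauses. The two branches partition the solutions.

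A path takes the first branch at most $kn$ times and the second at most $n/h$ times. For large $h$, the number of leaves is thus at most

$$\sum_{j\le n/h}\binom{kn+\lfloor n/h\rfloor}{j}\le\big(e(kh+1)\big)^{n/h}\le2^{\epsilon n/4}.$$

At each leaf we apply the counting sparsification lemma ([19]; see [12, Lemma 4]). For fixed $h$ and $\eta>0$, it converts a system of clauses of length at most $h$, in time $2^{\eta n}n^{O(1)}$, into systems of $O(n)$ such clauses on the same variables, whose solution sets partition the original one. Take $\eta=\epsilon/4$.

Each resulting system adds $O(n)$ nonzero coefficients to the $\delta$-sparse program, which is then $2\delta$-sparse for large $n$. Choose $\delta\le1/4$ so small that the terms $O(\theta\log(1/\theta))$ in Theorem 2 are at most $\epsilon/4$ for $\theta=2\delta$. Solve each program and keep the best solution. ∎

**Polynomial storage.** Balas also stressed the modest storage needs of his algorithm. With randomization, an exponent below 1 that is independent of the density can be reached in polynomial storage.

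We use the result of [20], freed from its random oracle in [21]: one linear equation with integer data in $n$ zero-one variables can be tested for solvability, with bounded error, in polynomial space and in time $2^{0.86n}$ times a polynomial in the input length. The case distinction below adapts one used for subset sum in [20, 22].

**THEOREM 3.** *Fix $\kappa\ge1$. Suppose that the inequalities of P have total length at most $\kappa n$, and that the data are integers occupying at most $n^\kappa$ bits. Then a randomized algorithm solves P, with probability at least $2/3$, in time $O(2^{0.95n})$ and polynomial space.*

*Proof.* By bisection on the objective and successive fixing of variables, it suffices to answer polynomially many feasibility questions, each with one additional inequality. In this proof, let $F$ be the indicator of the inequalities of length at most $\gamma\log n$, for a large constant $\gamma$. There are at most $1+\kappa n/(\gamma\log n)$ other inequalities.

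(a) *Reduction to one equation.* We use the rounding idea of [23]. For a row $ax\le b$, put

$$r_l(x)=\lfloor b/2^l\rfloor-\sum_j\lfloor a_j/2^l\rfloor x_j.$$

Then $2r_{l+1}-n\le r_l\le2r_{l+1}+1$. Also $r_l\le n$ once $2^l$ exceeds $|b|$ and all $|a_j|$.

If $r_l>n$ for some $l$, then $r_0>n$. Conversely, if $r_0>n$, the largest $l$ with $r_l>n$ has $r_l\le2n+1$. So the row holds exactly when $r_0\in\{0,\dots,n\}$ or $r_l\in\{n+1,\dots,2n+1\}$ for some $l$. This is a disjunction of $n^{O(\kappa)}$ equations.

Choose one equation for each inequality not included in $F$. For large $\gamma$, there are at most $2^{0.0005n}n^{O(1)}$ choices. For each choice, combine all equations, including the original ones, into a single equation $wx=\tau$, using powers of a sufficiently large integer as multipliers. Its coefficients have polynomial length. It remains to decide whether $wx=\tau$ has a solution with $F(x)=1$.

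(b) *Few solutions.* List the solutions of $wx=\tau$ by a depth-first search, entering a partial assignment only if the quoted test finds it extendible. Check $F$ on each solution, and stop after $K=\lceil2^{0.636n}\rceil$ solutions. Up to polynomial factors, the time is

$$\sum_{j=0}^n\min(2^j,K)\,2^{0.86(n-j)}=O(2^{0.94904n}).$$

If the search ends before $K$ solutions are found, the question is answered.

(c) *Many solutions.* Otherwise, let $D$ be the number of distinct values of $wx$, and fix one representative $x'$ for each value. For a solution $x$, the vector $x+x'\in\{0,1,2\}^N$ determines $wx'$, hence $x'$, hence $x$. Therefore $KD\le3^n$, and $D\le2^{0.949n}$.

Each nonzero difference $wx-\tau$ has polynomially many prime factors. Choose a random prime $p\le2^{0.949n}n^{\gamma'}$, with $\gamma'$ a large constant. With probability at least $1/2$, it divides none of these differences. With $\omega=e^{2\pi i/p}$, we count as in [24]:

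$$\#\{x:F(x)=1,\ wx\equiv\tau\ (\mathrm{mod}\ p)\}=\frac1p\sum_{t=0}^{p-1}\omega^{-t\tau}\sum_xF(x)\prod_j\omega^{tw_jx_j}.\tag{5}$$

To evaluate an inner sum, replace each factor $\omega^{tw_jx_j}$ by a Gaussian integer within distance 2 of $2^{3n}\omega^{tw_jx_j}$. The new sum has absolute value at most $2^{3n^2+n+1}$. Theorem A over the ring $\mathbb Z[i]/(2^{4n^2})$ thus determines it exactly. The tables have polynomial size and $\ell=\Theta(n)$, so this takes time $2^{o(n)}$ and polynomial space.

After division by $2^{3n^2}$, the error in the inner sum is at most $2^n((1+2^{1-3n})^n-1)<1/8$. Accumulating the outer sum with polynomial precision and rounding gives the integer (5), in time $2^{0.949n+o(n)}$. This integer is positive if the desired solution exists. Otherwise it is zero with probability at least $1/2$.

Polynomially many repetitions reduce the error of every test in (b) and (c) to $2^{-n^2}$, which suffices for all tests together. Multiplying the cost of (b) and (c) by the number of choices in (a) gives $O(2^{0.95n})$. A run that exceeds this bound is stopped. ∎

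**Limitations.** The results are asymptotic, and we make no claim about practical speed. They do not improve the bounds of [9–11] for general programs with a large linear or superlinear number of dense inequalities. Nor is the exponent $1/2$ shown to be optimal: for a single equation with integer data, the randomized algorithms of [6, 7] do better.

## A NUMERICAL EXAMPLE

The following small problem illustrates the cancellation in (4). The representation (2) is chosen by hand, with two factors in each term. We minimize $-3x_1-4x_2-2x_3-3x_4$ subject to

$$x_1\le x_2,\qquad x_4\le x_3,\qquad x_2+x_3\le1,\qquad4x_1+2x_2+3x_3+2x_4\le5.$$

Treat the first three rows as short. With brackets denoting indicators,

$$F(x)=[x_1\le x_2]\,[x_4\le x_3]-[x_2=x_3=1]\cdot1.$$

The first term uses the division $\{1,2\},\{3,4\}$. Its partial sums in the long row are $0,2,6$ and $0,3,5$. The matching pairs give the vectors $0000$, $0010$, $0011$, $0100$, $0110$, with values $0,-2,-5,-4,-6$.

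The second term uses the division $\{2,3\},\{1,4\}$. Its partial sums are $5$ and $0,2,4,6$. The only match is $0110$, with value $-6$.

TABLEAU I

| Ceiling $z$ | First term | Second term | $C(z)$ |
|---|---|---|---|
| $0$ | $5$ | $-1$ | $4$ |
| $-5$ | $2$ | $-1$ | $1$ |
| $-6$ | $1$ | $-1$ | $0$ |

The best vector in each term is the infeasible vector $0110$, and it cancels in every count. No value of the objective lies strictly between $-6$ and $-5$. The optimal value is therefore $-5$, attained only at $x=(0,0,1,1)$.
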